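# Link-Private Training of Link Predictors Without Degree or Depth Bounds, Given a Wider View at Inference

Claude

*Autonomous unpublished manuscript*

*Abstract*—**One link can alter the enclosing subgraphs of exponentially many training pairs. Differentially private training of subgraph-based link predictors therefore truncates degrees and keeps networks shallow. We show that neither restriction is statistically necessary if the released model may be adapted, at inference, to the raw training data near the target pair. Consider any $n$-node graph, any subgraph extraction rule, any finite class $\mathcal F$ with bounded loss, and $N$ independent labelled pairs. Let $L=\ln(|\mathcal F|nN)$ and $\varepsilon\le1$. We release one $\varepsilon$-link-private model. Adapting it to the examples within three overlapping subgraphs of the target gives excess risk $O(L^{3/2}/(\varepsilon\sqrt N))$. With $O(\log(L/\varepsilon))$ in place of three, the excess risk is $O(L/\sqrt{\varepsilon N})$. This is optimal up to a constant for large classes on graphs with link attributes. A wider view is also necessary: for $h$-hop subgraphs and fixed $c<3$, predictors that see $ch$ hops can need $2^{\Omega(h)}$ examples, whereas $7h+3$ hops, counting training pairs as links, suffice for the first bound. Privacy covers the released model and not the local data read by a prediction. Our algorithms use exhaustive search.**

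*Index Terms*—**Differential privacy, Link prediction, Graph neural networks, Data dependency, Minimax rates**

## I. INTRODUCTION

A subgraph-based graph neural network (GNN) predicts a link by extracting a subgraph around two nodes and classifying it [2]. The training graph is often confidential, so one would like the released model to satisfy differential privacy (DP). The main obstacle is *data dependency*: a single link belongs to the subgraphs of many training pairs.

**Example 1.** *Take a tree of degree $\theta$ and depth $h-1$, with a training pair at each leaf. A new link at the root enters the $h$-hop subgraph of every pair. It can reverse about $(\theta-1)^{h-1}$ predictions, and so change which model is best.*

Existing methods respond in two ways. **The first bounds the dependency.** The DPLP framework of Ran et al. [1] projects the graph to degree $\theta$ and scales its noise to a dependency level of order $\theta^{h+1}$. Its path subgraphs lower this level, but it remains exponential. **The second restricts the model**, so that noise can be added inside a prescribed aggregation step [4], [5]. Ran et al. ask for a sensitivity analysis that applies across extraction methods. Behind this is a more basic question: must a private learner that competes with an arbitrary class of link predictors pay for dependency at all?

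In this work we show that the answer depends on what the predictor sees. The pairs in Example 1 depend on a common link, so their subgraphs overlap. A predictor with a somewhat wider view finds all of them and can learn from them without publishing anything. Examples that are costly to use privately are thus plentiful locally.

Turning this into a theorem is difficult because the dependent groups overlap arbitrarily and are themselves private. One link can regroup a large part of the data. We therefore do no grouping during training. Using a theorem on tournaments, we privately select a model that matches the best one after corrections around $O(L/\varepsilon)$ nodes. These nodes are never released. Each prediction learns the corrections that concern it from nearby examples.

Our contributions, for finite classes, bounded losses and independent labelled pairs, are as follows.

- We give a private learner for every extraction rule whose excess risk decays as $N^{-1/2}$, up to logarithms, on every graph. Predictions read the examples within three overlaps of the target. Degree, depth and dependency level do not appear in the bound (Theorem 2).
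- With $O(\log(L/\varepsilon))$ overlaps the excess risk is $O(L/\sqrt{\varepsilon N})$. For large classes and attributed links we prove a matching lower bound, valid for any number of overlaps (Theorem 4 and Corollary 1).
- We prove that the usual form of inference cannot achieve this. A predictor confined to its $h$-hop subgraph can need $(\theta-1)^{\lfloor h/2\rfloor-1}/2$ examples to compete with two hypotheses, whatever private model is released. The cost stays exponential up to $ch$ hops for every fixed $c<3$ (Theorem 3).

As in [1], inference reads unperturbed data around the target, here over a larger radius. The results concern sample complexity, and we do not obtain efficient algorithms.

Section II discusses earlier work and Section III defines the problem. Sections IV and V present training and prediction. Section VI states the guarantees, Section VII gives the lower bounds, and Section VIII concludes. Deferred proofs are in the Appendix.

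## II. RELATED WORK

Gradient perturbation for GNNs relies on bounding how many training subgraphs contain a node [3] or a link [1]. These bounds are exponential in depth. GAP [4] perturbs aggregations, and contractive message passing [5] makes the privacy cost converge with depth. Aggregation perturbation can protect inference as well, but it does not compete with an arbitrary class.

A second line of work studies examples shared by several users. Ganesh et al. [6] bound contributions when the sharing structure is fixed. Aden-Ali et al. [7] protect the structure too, at the stronger node level and in polynomial time. Their records are attached to single edges, and their privacy error grows linearly with a degree bound.

That local learning can offset privacy noise is known from personalized federated learning, notably Bietti et al. [8], in the billboard model of Hsu et al. [9]. This is the closest conceptual precedent. There the data come divided among disjoint users, and [8] treats convex losses. Our setting has no such division, and the overlaps must be kept private.

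We borrow several tools. Training uses the inverse sensitivity form [11] of the exponential mechanism [10], as in reductions from robustness to privacy [12]. Bun et al. [13] used pairwise contests for private selection. The tournament theorem that we need is due to Afek, Gafni and Linial [14]. Correcting a predictor on a list of groups appears in multi-group learning [15]. Our clustering is a truncated variant of exponential-shift clustering [16]. To our knowledge, the construction of patchable models from tournaments and the resulting rates are new.

## III. PRELIMINARIES AND PROBLEM FORMULATION

### A. Notations

The node set $V$, of size $n$, and the node features are public. The links of the undirected graph $G$ are private, and each may carry an attribute from a finite set. The *adjacency list* of a node records its links and their attributes. An *example* $z=(x,y)$ is a pair of nodes $x$ with a label $y\in\{0,1\}$. We assume $n,N,|\mathcal F|\ge2$ and $0<\varepsilon\le1$.

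**TABLE I: Notations**

| Notation | Description |
|---|---|
| $D=(G,z_1,\dots,z_N)$ | Dataset |
| $S_G(x)$, $\Phi_G(x)$ | Extracted subgraph and footprint of $x$ |
| $L$ | $\ln(\lvert\mathcal F\rvert nN)$ |
| $t$ | $\lceil 2L/\varepsilon\rceil$ |
| $K$ | $8t$, which is at most $24L/\varepsilon$ |
| $N_0$ | $\lceil N/2\rceil$ |

### B. Subgraph-based Predictors

**Definition 1** (Extraction Rule). *An extraction rule is a deterministic procedure that, given a pair $x$, reads adjacency lists adaptively and outputs $S_G(x)$. The footprint $\Phi_G(x)$ is the set of nodes whose lists it reads.*

The $h$-hop neighborhood subgraph is induced by the nodes within $h$ hops of $x$, and these nodes are its footprint. The path subgraphs of [1] and neighbor sampling with a fixed seed are also covered. We use only the following property: if $G$ and $G'$ have the same lists on $\Phi_G(x)$, then
$$\Phi_{G'}(x)=\Phi_G(x),\qquad S_{G'}(x)=S_G(x).\tag{1}$$

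The class $\mathcal F$ is any finite set of functions of the extracted subgraph. For a GNN stored in $b$ bits, $|\mathcal F|\le2^b$. We write $\ell_G(f,z)\in[0,1]$ for the loss of the prediction $f(S_G(x))$ on the label $y$.

### C. Link-level Differential Privacy

Two datasets are *neighbors* if they differ by adding or removing one link, or by replacing one example. Their *distance* is the least number of such edits between them.

**Definition 2** (Link DP). *A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-link private if $\Pr[\mathcal M(D)\in O]\le e^\varepsilon\Pr[\mathcal M(D')\in O]+\delta$ for all neighbors $D,D'$ and events $O$. It is $\varepsilon$-link private if $\delta=0$.*

### D. Problem Formulation

The *overlap graph* on a list of pairs joins two entries when their footprints intersect.

**Definition 3** (Context). *Form the overlap graph on a target $x$ and the training pairs. The order-$r$ context of $x$ consists of $x$, the examples within distance $r$ of it, with their indices and labels, and the adjacency lists in the footprints of all these pairs. A scheme of order $r$ releases a link-private model, and predicts at $x$ from the model and this context.*

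Ordinary inference has order $0$. For $h$-hop neighborhood subgraphs, the order-$r$ context lies within $r(2h+1)+h$ hops of $x$ when training pairs are counted as links.

Privacy must hold on all datasets. For utility, $G$ is arbitrary and fixed. The training examples and the test example are drawn independently from any distribution $\mu$, which may depend on $G$. A typical $\mu$ mixes held-out links with sampled non-links. Let $R(f)=\mathbb E_{z\sim\mu}\ell_G(f,z)$. The *excess risk* of a scheme is its expected test loss minus $\min_{f\in\mathcal F}R(f)$.

## IV. PRIVATE TRAINING OF A PATCHABLE MODEL

### A. Overview

Our scheme has two modules. **Training** uses $G$ and the first $N_0$ examples to release some $\hat f\in\mathcal F$. **Prediction** uses the other examples to correct $\hat f$ near the target. The following notion connects them.

**Definition 4** (Patch). *A patch is a tuple $\psi=(f_1,f_2,T_1,T_2)$ with $f_1,f_2\in\mathcal F$, $T_1\subseteq T_2\subseteq V$ and $|T_2|\le K$. At a pair $x$, the patched predictor $f[\psi]$ uses $f_1$ if $\Phi_G(x)$ meets $T_1$. It uses $f_2$ if $\Phi_G(x)$ meets $T_2$ but not $T_1$, and $f$ otherwise.*

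Training ensures that some patch of $\hat f$ is nearly as good as the best member of $\mathcal F$. Prediction competes with all patches.

### B. Implementation

In this section datasets have $N_0$ examples.

*1) Comparing models:* Let $T$ be a subset of the disjoint union $V\sqcup[N_0]$. It *covers* example $i$ if $i\in T$ or $\Phi_G(x_i)\cap T\ne\emptyset$. Let $\Lambda_D(f;T)$ be the total loss of $f$ on the examples that $T$ does not cover.

**Definition 5** (King). *Write $f\succeq_k f'$ if every $T$ with $|T|\le k$ has a superset $T'$ with $|T'|\le2k$ and $\Lambda_D(f;T')\le\Lambda_D(f';T')$. Call $f$ a king of $D$ if for every $f_1\in\mathcal F$ there is $f_2\in\mathcal F$ with*
$$f\succeq_{4t}f_2\succeq_{2t}f_1.$$

These relations need not be transitive, and each further comparison in a chain doubles the number of nodes involved. It is therefore important that two comparisons always suffice.

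**Lemma 1.** *Every dataset has a king.*

*Proof.* See Appendix A. □

A loss minimizer can become useless after one edit. A king remains patchable after any $t$ edits.

**Lemma 2.** *Let $f$ be a king of a dataset within distance $t$ of $D$. For every $f_1\in\mathcal F$ there is a patch $\psi$ such that, on $D$,*
$$\sum_{i\le N_0}\ell_G(f[\psi],z_i)\le\sum_{i\le N_0}\ell_G(f_1,z_i)+K.$$

*Proof.* See Appendix B. □

*2) Selecting a model:* It now suffices to select a king of some nearby dataset.

---
**Algorithm 1: TRAIN**

**Data:** $D=(G,z_1,\dots,z_{N_0})$. **Result:** The released model $\hat f$.

1. For each $f\in\mathcal F$, let $\operatorname{score}(f)$ be the distance from $D$ to the nearest dataset of which $f$ is a king. If there is none within distance $t$, let it be $t+1$.
2. Return $f$ with probability proportional to $\exp(-\varepsilon\operatorname{score}(f)/2)$.

---

**Lemma 3.** *The output of Algorithm 1 satisfies*
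$$\mathbb E\min_\psi R(\hat f[\psi])\le\min_{f\in\mathcal F}R(f)+5\sqrt{KL/N}.$$

*Proof.* See Appendix C. □

## V. PREDICTION WITH LOCAL PATCHES

A predictor cannot search the whole graph for the best patch. We divide the examples into cells of small radius and choose a patch in each cell. There may be very many cells, so a cell that needs no correction must incur almost no estimation error. The division is used only at inference and need not be stable under edits.

### A. Cells

Give the target the index $0$. Let $Y=\{0,N_0+1,\dots,N\}$ and $m=|Y|$, so that $N/2\le m\le N$. Let $\operatorname{dist}$ denote distance in the overlap graph on $Y$. Fix an integer $q\ge1$ and put $\beta=K^{1/q}$. Draw independent exponential variables $\eta_j$ of rate $1$, and define
$$c(i)=\mathop{\arg\min}_{j\in Y:\ \operatorname{dist}(i,j)\le q}\ \eta_j\,\beta^{\operatorname{dist}(i,j)}.\tag{2}$$
A *cell* is a maximal set of indices with the same value of $c$.

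For $s\in V$ let $B_s=\{i\in Y:s\in\Phi_G(x_i)\}$. For $T\subseteq V$ let $B(T)=\bigcup_{s\in T}B_s$.

**Lemma 4.** *For fixed pairs and nonempty $B_s$, the expected number of cells that meet $B_s$ is at most $\beta\left(1+\frac{m}{K|B_s|}\right)$.*

*Proof.* See Appendix D. □

### B. Patch Selection

For a cell $C$, let $|T|_C$ count the nodes $s\in T$ with $B_s\cap C\neq\emptyset$. Define
$$w_C(T)=\min\sum_{j\ge1}\sqrt{|T^j|_C\cdot\big|C\cap\big(B(T^j)\setminus B(T^{j-1})\big)\big|},\tag{3}$$
where the minimum is over finite chains $\emptyset=T^0\subseteq T^1\subseteq\cdots$ ending in $T$. This quantity controls the sampling error on $C\cap B(T)$. It is zero if $C$ does not meet $B(T)$.

**Lemma 5.** *For fixed pairs and any fixed $T\subseteq V$ with $|T|\le K$, we have $\mathbb E\sum_Cw_C(T)\le5\sqrt{\beta Km}$.*

*Proof.* See Appendix E. □

The penalty of a patch in $C$ is $P_C(\psi)=\sqrt{8L}\,\big(w_C(T_1)+w_C(T_2)\big)$.

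---
**Algorithm 2: PREDICT**

**Data:** A model $f$ and the order-$3q$ context of $x_0$. **Result:** A prediction at $x_0$.

1. Find the cell $C$ containing $0$ by (2).
2. Set $\sigma_0=-1$. Draw independent uniform signs $\sigma_i$ for the other $i\in C$.
3. Choose the patch $\psi_C$ that minimizes $\sum_{i\in C:\,\sigma_i=1}\ell_G(f[\psi],z_i)+P_C(\psi)$, breaking ties by a fixed order on patches.
4. Return the prediction of $f[\psi_C]$ at $x_0$.

---

Every member of $C$ is within distance $2q$ of $0$, and $c(i)$ is determined within distance $q$ of $i$. The objective in Line 3 involves only members of $C$. Hence the order-$3q$ context suffices. The label of the target is never used.

**Lemma 6.** *For every fixed $f\in\mathcal F$, the expected test loss of Algorithm 2 is at most*
$$\min_\psi R(f[\psi])+121\sqrt{\beta KL/N}.$$

*Proof.* See Appendix F. □

## VI. THEORETICAL ANALYSES

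### A. Privacy Analysis

**Theorem 1.** *Algorithm 1 is $\varepsilon$-link private.*

*Proof.* Each score is a truncated distance to a fixed set of datasets, so one edit changes it by at most $1$. Each weight, and the sum of the weights, then changes by a factor of at most $e^{\varepsilon/2}$. □

For two neighboring datasets, the same guarantee holds jointly for the model and all predictions whose contexts coincide in both, by post-processing. A prediction is not private with respect to its own context.

### B. Utility Analysis

**Theorem 2.** *Let $q\ge1$ be an integer. For every extraction rule, finite class $\mathcal F$, loss in $[0,1]$, graph $G$ and distribution $\mu$, Algorithms 1 and 2 form an $\varepsilon$-link-private scheme of order $3q$ with excess risk at most*
$$126\,K^{1/(2q)}\sqrt{KL/N}.$$
*In particular, the excess risk is*
$$O\!\left(\frac{L^{3/2}}{\varepsilon\sqrt N}\right)\ \text{at order }3,\qquad O\!\left(\frac{L}{\sqrt{\varepsilon N}}\right)\ \text{at order }3\lceil\log_2K\rceil.$$

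*Proof.* The model $\hat f$ is independent of the examples indexed by $Y$. Apply Lemma 6 conditionally on $\hat f$, and then Lemma 3. The special cases use $K\le24L/\varepsilon$, with $\beta=K$ and $\beta\le2$ respectively. □

**Remark.** The graph enters only through $\ln n$, and the architecture only through $\ln|\mathcal F|$. The bound holds even if one link lies in every training subgraph. The benchmark is the best model on the original graph, with no links removed by projection.

### C. Time Complexity Analysis

Algorithm 1 enumerates $\mathcal F$, the datasets within distance $t$, and sets of at most $K$ nodes and indices. Algorithm 2 enumerates at most $|\mathcal F|^2(n+1)^{2K}$ patches. Both take time exponential in $K$.

## VII. LOWER BOUNDS

Both lower bounds use $h$-hop neighborhood subgraphs and the 0–1 loss. The released model may be any object, and the predictor may use node identities.

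### A. A Wider View Is Necessary

**Theorem 3.** *Let $\theta\ge3$, $d\ge1$ and $h\ge2d+2$ be integers, and let $J=(\theta-1)^d$. There is a class of two predictors, on a set of $O(J^2h)$ nodes, with the following property. Suppose that the released model is $(\varepsilon,\delta)$-link private. Suppose that each prediction uses only the model, the training pairs and labels, and the adjacency lists of nodes within $3h-4d$ hops of the target. Then, for some unattributed graph of maximum degree at most $\theta$ and some $\mu$, the excess risk is at least*
$$\left(1-\frac NJ\right)\frac{1-\delta}{1+e^\varepsilon}.$$

*Proof.* See Appendix G. □

Let $\delta=0$ and $h\ge4$. Taking $d=\lfloor h/2\rfloor-1$ shows that order-$0$ schemes need more than $(\theta-1)^{\lfloor h/2\rfloor-1}/2$ examples to guarantee excess risk $1/8$. For fixed $1<c<3$ and large $h$, taking $d=\lfloor(3-c)h/4\rfloor$ gives an exponential bound for $ch$ hops. In contrast, on all graphs of this size, Theorem 2 needs only polynomially many examples in $h$, $\log\theta$ and $1/\varepsilon$, using $7h+3$ hops.

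### B. The Rate Is Optimal

**Theorem 4.** *Let $b\ge16$ and $h\ge1$ be integers, and let $n\ge b^2/\varepsilon$. There is a class of $2^b$ predictors for graphs with $b$-bit link attributes such that every $\varepsilon$-link-private scheme, of any order, has excess risk at least*
$$\min\left\{\frac14,\ \frac{b}{91\sqrt{\varepsilon N}}\right\}$$
*for some $G$ and $\mu$. The same holds without attributes if $n\ge b2^b/\varepsilon$.*

*Proof.* See Appendix H. □

**Corollary 1.** *Let $b\ge16$ and $b^2/\varepsilon\le n\le2^b/N$, and allow $b$-bit link attributes. For every order $r\ge3\lceil\log_2K\rceil$, the minimax excess risk of $\varepsilon$-link-private schemes, for the worst extraction rule and class of size $2^b$, is*
$$\Theta\!\left(\min\left\{1,\frac{\log|\mathcal F|}{\sqrt{\varepsilon N}}\right\}\right).$$

*Proof.* Here $L\le2b\ln2$. Combine Theorems 2 and 4. □

For unattributed graphs, the case $b=16$ shows that the dependence on $\varepsilon N$ is optimal up to the factor $L$.

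## VIII. CONCLUSION

The exponential cost of data dependency in link-private learning comes from limiting what the predictor sees. It is unavoidable, in the worst case, for predictors confined to the enclosing subgraph. It disappears for every finite class and every extraction rule once predictions may read the examples within three overlaps. Logarithmically many overlaps give the minimax rate in the range of Corollary 1.

Several questions remain open. We do not know whether a constant order attains this rate, or whether a polynomial-time learner can avoid the dependency. The critical radius lies between about $3h$ and $7h+3$. The best dependence on $\log|\mathcal F|$ is also undetermined for unattributed graphs of polynomial size, and for $\delta>0$.

## IX. APPENDIX

### A. Proof of Lemma 1

We use the following result of Afek, Gafni and Linial [14, Theorem 1].

*For any two tournaments on the same finite set, some vertex reaches every other vertex by an arc of the first, by an arc of the second, or by an arc of the first followed by an arc of the second.*

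The relation $\succeq_k$ is reflexive. We claim that any $f,f'$ satisfy $f\succeq_kf'$ or $f'\succeq_kf$. Suppose that a set $T$ witnesses the failure of the first relation, and a set $U$ that of the second. Then $T\cup U$ contains both and has size at most $2k$. So $\Lambda_D(f;T\cup U)$ is both strictly larger and strictly smaller than $\Lambda_D(f';T\cup U)$, a contradiction.

Thus $\succeq_{4t}$ and $\succeq_{2t}$ each contain a tournament on $\mathcal F$. Apply the theorem to them in this order. By reflexivity, a path with fewer than two arcs can be padded to the form $f\succeq_{4t}f_2\succeq_{2t}f_1$. □

### B. Proof of Lemma 2

Let $f$ be a king of $D'$, which is obtained from $D$ by at most $t$ edits. Let $U_0$ consist of the endpoints of the edited links and the indices of the replaced examples. Then $|U_0|\le2t$.

Let $U\supseteq U_0$, and suppose that $U$ does not cover example $i$ in one of the two datasets. Then this example was not replaced, and no list in its footprint was edited. By (1), it is uncovered in the other dataset too, with the same losses. Hence
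$$\Lambda_D(\cdot\,;U)=\Lambda_{D'}(\cdot\,;U)\qquad\text{for all }U\supseteq U_0.\tag{4}$$

Choose $f_2$ with $f\succeq_{4t}f_2\succeq_{2t}f_1$ in $D'$. Applying the second relation to $U_0$ gives $U_1\supseteq U_0$ with $|U_1|\le4t$. Applying the first to $U_1$ gives $U_2\supseteq U_1$ with $|U_2|\le K$. By (4), the resulting inequalities hold in $D$:
$$\Lambda_D(f_2;U_1)\le\Lambda_D(f_1;U_1),\qquad\Lambda_D(f;U_2)\le\Lambda_D(f_2;U_2).$$

In $D$, use $f_1$ on the examples covered by $U_1$, use $f_2$ on the other examples covered by $U_2$, and use $f$ on the rest. The total loss is
$$\big[\Lambda_D(f_1;\emptyset)-\Lambda_D(f_1;U_1)\big]+\big[\Lambda_D(f_2;U_1)-\Lambda_D(f_2;U_2)\big]+\Lambda_D(f;U_2),$$
which is at most $\Lambda_D(f_1;\emptyset)$.

Let $\psi=(f_1,f_2,U_1\cap V,U_2\cap V)$. The predictor $f[\psi]$ agrees with this assignment except possibly on the examples whose indices lie in $U_2$. There are at most $K$ of these, and each loss is in $[0,1]$. □

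### C. Proof of Lemma 3

Assume $K\le N$, since otherwise the claim is trivial. By Lemma 1 some score is zero, so
$$\Pr[\operatorname{score}(\hat f)>t]\le|\mathcal F|e^{-\varepsilon(t+1)/2}\le1/N.$$
Let $f^*$ minimize $R$, and let $\widehat R$ be the average loss on the first $N_0$ examples. Lemma 2 with $f_1=f^*$ gives
$$\mathbb E\min_\psi\widehat R(\hat f[\psi])\le R(f^*)+\frac{K}{N_0}+\frac1N\le R(f^*)+3\sqrt{KL/N}.$$

There are at most $|\mathcal F|^3(n+1)^{2K}\le e^{3KL}$ pairs $(f,\psi)$. Since $G$ is fixed, the losses of each are independent variables in $[0,1]$. Hoeffding's maximal inequality gives
$$\mathbb E\max_{f,\psi}\big(R(f[\psi])-\widehat R(f[\psi])\big)\le\sqrt{\frac{3KL}{2N_0}}\le2\sqrt{KL/N}.$$
Adding the two bounds proves the lemma. □

### D. Proof of Lemma 4

Let $\rho(j)=\min_{i\in B_s}\operatorname{dist}(i,j)$. The set $B_s$ is a clique of the overlap graph, so
$$\rho(j)\le\operatorname{dist}(i,j)\le\rho(j)+1\qquad\text{for all }i\in B_s.$$
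Put $\omega_j=\beta^{-\rho(j)}$, $Q=\{j:\rho(j)\le q-1\}$ and $W=\sum_{j\in Q}\omega_j$. Then $W\ge|B_s|$.

Suppose that $j=c(i)$ for some $i\in B_s$. Then $\rho(j)\le q$. Every $j'\in Q$ is a candidate for $i$ in (2), so
$$\eta_j\beta^{\rho(j)}\le\eta_{j'}\beta^{\rho(j')+1}\qquad\text{for all }j'\in Q\setminus\{j\}.$$
This event does not depend on $i$. It says that an exponential variable of rate $\omega_j$ is at most each of several independent ones, of rates $\omega_{j'}/\beta$. Its probability is
$$\frac{\omega_j}{\omega_j+\sum_{j'\in Q\setminus\{j\}}\omega_{j'}/\beta}\le\frac{\beta\omega_j}{W}.$$
Sum over all $j$ with $\rho(j)\le q$. Those outside $Q$ have $\omega_j=1/K$, so the sum is at most $\beta(W+m/K)/W$. The claim follows from $W\ge|B_s|$. □

### E. Proof of Lemma 5

In every cell we use the chain
$$T^j=\{s\in T:|B_s|\ge4^{1-j}m/K\},\qquad j\ge1,$$
until it contains all $s\in T$ with $B_s\ne\emptyset$. The remaining nodes are added in a last step of cost zero.

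Let $k_j=|T^j\setminus T^{j-1}|$ and $A_j=B(T^j)\setminus B(T^{j-1})$. Then $\sum_jk_j\le K$ and $|A_1|\le m$. For $j\ge2$ we have $|A_j|\le k_j4^{2-j}m/K$. By Lemma 4,
$$\mathbb E\sum_C|T^j|_C\le2\beta\sum_{l\le j}k_l4^{l-1}.$$
The Cauchy–Schwarz and Jensen inequalities bound the expected cost of step $j$, summed over cells, by
$$\Big(|A_j|\cdot2\beta\sum_{l\le j}k_l4^{l-1}\Big)^{1/2}.$$
For $j=1$ this is at most $\sqrt{2\beta Km}$. By Cauchy–Schwarz again, the other steps together cost at most
$$\sqrt{\frac{8\beta m}{K}}\sum_j\sqrt{k_j}\Big(\sum_{l\le j}k_l4^{l-j}\Big)^{1/2}\le\sqrt{\frac{8\beta m}{K}}\cdot\sqrt K\cdot\sqrt{\frac{4K}3}.$$
Finally, $\sqrt2+\sqrt{32/3}<5$. □

### F. Proof of Lemma 6

Fix a patch $\psi^*$ that minimizes $R(f[\psi])$. Consider the experiment in which every $i\in Y$, including $0$, independently receives an example $z_i\sim\mu$, a variable $\eta_i$ and a uniform sign $\sigma_i$. Every cell $C$ chooses $\psi_C$ by Line 3 of Algorithm 2. Define
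$$\Delta_i(\psi)=\ell_G(f[\psi],z_i)-\ell_G(f,z_i),$$
$$H_C(\psi)=\sum_{i\in C}\Delta_i(\psi),\qquad H_C^\pm(\psi)=\sum_{i\in C}(1\pm\sigma_i)\Delta_i(\psi).$$

*Symmetry.* Algorithm 2 is this experiment conditioned on $\sigma_0=-1$. Its expected loss is therefore $R(f)+\mathbb E[(1-\sigma_0)\Delta_0(\psi_{C_0})]$, where $C_0$ is the cell of $0$. The experiment is invariant under permutations of $Y$, so this equals
$$R(f)+\frac1m\,\mathbb E\sum_CH_C^-(\psi_C).\tag{5}$$

*Concentration.* Condition on the examples and the cells. Let $\mathcal E$ be the event that, for every cell $C$, all $T'\subseteq T''\subseteq V$ and all $f',f''\in\mathcal F$,
$$\Big|\sum_{i\in A}\sigma_i\big(\ell_G(f',z_i)-\ell_G(f'',z_i)\big)\Big|\le\sqrt{8L\,|T''|_C\,|A|},\tag{6}$$
where $A=C\cap(B(T'')\setminus B(T'))$.

Only nodes $s$ with $B_s\cap C\ne\emptyset$ matter in (6). If $|T''|_C=0$, then $A$ is empty. If $|T''|_C=p\ge1$, there are at most $(2n)^p$ choices of $A$ in each cell. By Hoeffding's inequality, each instance of (6) then fails with probability at most $2e^{-4Lp}$. Since $2n\le e^L/2$,
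$$\Pr[\mathcal E^c]\le2m|\mathcal F|^2\sum_{p\ge1}(2ne^{-4L})^p\le2N|\mathcal F|^2e^{-3L}\le N^{-2}.$$

For any patch, $T_1\subseteq T_2$ implies
$$\Delta_i(\psi)=\mathbf 1_{i\in B(T_2)}\big(\ell_G(f_2,z_i)-\ell_G(f,z_i)\big)+\mathbf 1_{i\in B(T_1)}\big(\ell_G(f_1,z_i)-\ell_G(f_2,z_i)\big).$$
Sum (6) along the chains attaining $w_C(T_2)$ and $w_C(T_1)$. On $\mathcal E$ this gives
$$|H_C^\pm(\psi)-H_C(\psi)|\le P_C(\psi)\qquad\text{for all }C\text{ and }\psi.$$

*Comparison.* Twice the objective in Line 3 differs from $H_C^++2P_C$ by a term that does not depend on $\psi$. Hence $\psi_C$ minimizes $H_C^++2P_C$, and on $\mathcal E$,
$$H_C^-(\psi_C)\le H_C^+(\psi_C)+2P_C(\psi_C)\le H_C^+(\psi^*)+2P_C(\psi^*)\le H_C(\psi^*)+3P_C(\psi^*).$$
Off $\mathcal E$ we still have $\sum_C\big(H_C^-(\psi_C)-H_C(\psi^*)\big)\le3m$. Moreover,
$$\mathbb E\sum_CH_C(\psi^*)=m\big(R(f[\psi^*])-R(f)\big).$$
Apply Lemma 5 to the two node sets of $\psi^*$. It follows that (5) is at most
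$$R(f[\psi^*])+30\sqrt{\frac{8\beta KL}{m}}+\frac3{N^2}\le R(f[\psi^*])+121\sqrt{\beta KL/N}.\qquad\square$$

### G. Proof of Theorem 3

*The graphs.* Take $2J$ disjoint trees of depth $d$, in which every internal node has $\theta-1$ children. The *target trees* have roots $u_1,\dots,u_J$, and the *key trees* have roots $s_1,\dots,s_J$. Number the $J$ leaves of each tree. For all $i\ne j$, join leaf $i$ of target tree $j$ to leaf $j$ of key tree $i$ by a new path of length $p=h-2d-1\ge1$.

Add isolated nodes $v_j$, and nodes $s_i'$ that carry a public mark. For $\kappa\in\{0,1\}^J$, the graph $G_\kappa$ also contains the link $\{s_i,s_i'\}$ exactly when $\kappa_i=1$. It has $O(J^2h)$ nodes and maximum degree at most $\theta$. Let $x_j=\{u_j,v_j\}$.

For $i\ne j$, the distance from $u_j$ to $s_i$ is $2d+p=h-1$. A simple path from $u_j$ to $s_j$ must traverse at least three connecting paths. Between consecutive ones it moves between distinct leaves of a tree, which takes at least two steps. Its length is thus at least
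$$2d+3p+4=3h-4d+1>h.$$
Counting the pairs $x_j$ as links shortens none of these distances. So the subgraph of $x_j$ contains $s_i'$ exactly when $i\neq j$ and $\kappa_i=1$. Also, the lists visible at $x_j$ do not depend on $\kappa_j$.

*The instances.* For $\tau\in\{0,1\}$, let $f^\tau$ output $\tau$ plus the number of marked nodes in the subgraph, modulo $2$. The instance $(\tau,\kappa)$ has graph $G_\kappa$. Its distribution picks $j$ uniformly and gives $x_j$ the label $\tau\oplus\bigoplus_{i\ne j}\kappa_i$. Then $f^\tau$ has risk zero.

Choose $(\tau,\kappa)$ uniformly. With probability at least $1-N/J$, the test index $j$ differs from all training indices. Condition on such indices, and pair $(\tau,\kappa)$ with the instance obtained by flipping both $\tau$ and $\kappa_j$.

Paired instances have identical training examples and identical visible lists. Their graphs differ in one link, and their labels at $x_j$ are opposite. By privacy, their error probabilities $\alpha,\alpha'$ satisfy
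$$1-\alpha\le e^\varepsilon\alpha'+\delta,\qquad1-\alpha'\le e^\varepsilon\alpha+\delta.$$
Thus $(\alpha+\alpha')/2\ge(1-\delta)/(1+e^\varepsilon)$. The claimed bound holds on average over the instances, and hence for one of them. □

### H. Proof of Theorem 4

Let $J=\lfloor b/(16\varepsilon)\rfloor\ge b/(32\varepsilon)$ and $\gamma=\min\{1/2,\sqrt{bJ/(64N)}\}$.

*The instances.* For each $j\in[J]$ take nodes $u_j$, $u_j'$ and $v_{j,1},\dots,v_{j,b}$, where $v_{j,a}$ has public feature $a$. This uses $J(b+2)\le n$ nodes. Draw $\tau,\pi_1,\dots,\pi_J$ independently and uniformly from $\{0,1\}^b$. The only links are $\{u_j,u_j'\}$, with attributes $\kappa_j=\pi_j\oplus\tau$.

An example picks $(j,a)$ uniformly and has pair $\{u_j,v_{j,a}\}$. Its label equals $\pi_{j,a}$ with probability $1/2+\gamma$.

For $\tau'\in\{0,1\}^b$, the predictor $f^{\tau'}$ reads $a$ and $\kappa_j$ from the subgraph and outputs $\tau'_a\oplus\kappa_{j,a}$. On subgraphs of any other form it outputs $0$. Then $f^\tau$ is optimal, and the excess risk of a scheme is $2\gamma$ times the probability that it fails to output $\pi_{j,a}$.

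*The available information.* Let $Z$ be the list of training examples and $M$ the released model. Footprints with different $j$ are disjoint. So a context of any order at $\{u_j,v_{j,a}\}$ is a function of $(Z,\kappa_j)$. We bound the three terms in
$$I(\pi_j;Z,\kappa_j,M)=I(\pi_j;Z)+I(\pi_j;\kappa_j\mid Z)+I(\pi_j;M\mid Z,\kappa_j).$$
Recall that mutual information is at most the average Kullback–Leibler divergence from any reference law.

- By independence, conditioning on the other $\pi_i$ can only increase the first term. Take as reference the law in which the labels in component $j$ are fair coins. A coin of bias $\gamma$ has divergence at most $4\gamma^2$ from a fair coin. The first term is therefore at most $4\gamma^2N/J\le b/16$.
- The second term is zero, because $\tau$ is uniform and independent of $(\pi_1,\dots,\pi_J,Z)$.
- For the third term, take as reference the law of the model trained on $Z$ and the graph with no links. That graph is $J$ edits away, so the likelihood ratio is at most $e^{\varepsilon J}$. The term is at most $\varepsilon J\le b/16$.

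The bits of $\pi_j$ are independent. Hence $I_a=I(\pi_{j,a};Z,\kappa_j,M)$ satisfies $\sum_aI_a\le b/8$. By Pinsker's inequality, any guess of $\pi_{j,a}$ is correct with probability at most $1/2+\sqrt{I_a/2}$. By concavity, the average of this over $a$ is at most $3/4$. The excess risk, averaged over the instances, is thus at least
$$\frac\gamma2\ge\min\left\{\frac14,\frac{b}{91\sqrt{\varepsilon N}}\right\}.$$

*Without attributes.* Replace each $u_j'$ by $2^b$ nodes whose public features are the strings in $\{0,1\}^b$. Link $u_j$ to the one with feature $\kappa_j$. This uses $J(2^b+b+1)\le b2^b/\varepsilon$ nodes, and the proof is unchanged. □
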